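# The Worst-Case False Discovery Rate of Adaptive Filtering under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaFilter BH procedure searches $M$ features for signals present in at least $r$ of $n$ studies. For independent valid base p-values, its published finite-sample guarantee is $\mathrm{FDR}\le\alpha\sum_{j\le M}1/j$. We show that, under the same assumptions, the inflation is governed by the number of hypotheses that pass the filter, and that it vanishes as this number grows. Suppose at least $m$ hypotheses pass with probability at least $1-1/m$. Then the supremum of $\mathrm{FDR}/\alpha$ over all $M$, all $\alpha\le1/2$ and all such p-value distributions is
$$1+\frac{n-r}{n-r+1}\cdot\frac1{\sqrt{8\pi m}}+O(m^{-6/11}).$$
The matching lower bound uses small $\alpha$. We also give a finite-sample bound with explicit constants. Under independence, it yields asymptotic FDR control whenever the number passing the filter diverges, however sparse the signals are.

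## 1. Introduction

A finding is more credible when it appears in several studies. The partial conjunction (PC) null hypothesis [3] makes this requirement testable: it states that a signal is present in fewer than $r$ of $n$ studies. Genomic applications involve a large number $M$ of such nulls. Applying the Benjamini–Hochberg (BH) procedure [4] directly to PC p-values is then very conservative, because few features are near the least favorable null configuration. See [6] for a review.

Wang, Gui, Su, Sabatti and Owen [14] proposed AdaFilter to recover this power. It counts a feature towards the multiplicity only if the feature already looks significant in $r-1$ studies. For independent p-values, they proved that AdaFilter BH has false discovery rate (FDR) at most $\alpha C(M)$, where $C(M)=\sum_{j\le M}1/j$. Their simulations suggested that this factor is unnecessary in practice. They removed it as $M\to\infty$, under assumptions that include a positive limiting fraction of replicating signals.

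In this paper we determine how large the inflation can be under independence, without modifying the procedure. The relevant quantity is $\hat m$, the number of hypotheses that pass the filter at the selected threshold. Theorem 1 replaces $C(M)$ by an explicit factor that is bounded uniformly in $M$, $n$ and $r$ and tends to one as $\hat m$ grows. Theorems 2 and 3 give the exact leading term of the worst-case excess over levels $\alpha\le1/2$, including its constant.

The reason for the improvement can be stated informally. A leave-one-out argument assigns each null hypothesis its own threshold, and the harmonic factor allows all these thresholds to differ. But they differ substantially only when the procedure is exactly one discovery short of a large jump. When many hypotheses are involved, that coincidence is rare.

Section 2 gives the setting, and Section 3 explains the idea of the analysis. Section 4 states the results and discusses related work. Section 5 concludes. The proofs are in Section S1.

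## 2. Multiple testing for partial conjunctions

### 2.1. Problem setup

Fix $2\le r\le n$. Let $P_{ij}$ be the base p-value for feature $j\le M$ in study $i\le n$. Let $\mathcal H_0$ be the set of features with fewer than $r$ false base nulls. The following assumption is in force throughout.

**Assumption 1.** The $nM$ base p-values are independent, and $\mathbb P(P_{ij}\le t)\le t$ for all $t\in[0,1]$ whenever the corresponding base null is true.

Write $k=n-r+1$ and $\kappa=(k-1)/k$. With $P_{(1)j}\le\dots\le P_{(n)j}$, the filtering and selection p-values are
$$F_j=kP_{(r-1)j},\qquad S_j=kP_{(r)j}.$$
Define the counts
$$N(\gamma)=\#\{j:F_j<\gamma\},\quad R(\gamma)=\#\{j:S_j<\gamma\},\quad V(\gamma)=\#\{j\in\mathcal H_0:S_j<\gamma\}.$$

### 2.2. The AdaFilter BH procedure

**Definition 1** ([14]). At level $\alpha\in(0,1)$, AdaFilter BH rejects the PC nulls with $S_j<\gamma_0$, where
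$$\gamma_0=\max\{\gamma\in[0,\alpha]:\gamma N(\gamma)\le\alpha(R(\gamma)\vee1)\}.$$

This maximum, like the similar ones below, exists by left-continuity. We write $\mathrm{FDP}=V(\gamma_0)/(R(\gamma_0)\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. The *filter size* is
$$\hat m=N(\gamma_0)\vee1 .$$

## 3. The idea of the analysis

### 3.1. Pivotal hypotheses

For $j\in\mathcal H_0$, let $N_j,R_j,V_j$ be the counts $N,R,V$ with the $j$th indicator replaced by one. As in [14], define
$$\gamma_j=\max\{\gamma\in[0,\alpha]:\gamma N_j(\gamma)\le\alpha R_j(\gamma)\},$$
which is independent of the p-values of feature $j$. We compare these thresholds with a common one, obtained by granting the procedure one extra discovery:
$$D(\gamma)=\frac{\gamma N(\gamma)}\alpha-R(\gamma),\qquad \Gamma=\{\gamma\in[0,\alpha]:D(\gamma)\le1\},\qquad\gamma^+=\max\Gamma .$$

**Lemma 1.** For each $j\in\mathcal H_0$:

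- (a) $\gamma_0$ and $\gamma_j$ belong to $\Gamma$.
- (b) $S_j<\gamma_0$ if and only if $S_j<\gamma_j$, and in that case $\gamma_j=\gamma_0$.
- (c) If $F_j<\gamma_j\le S_j$, then $\gamma_j=\max(\Gamma\cap[0,S_j])\ge\gamma_0$.
- (d) If $F_j<\gamma^+\le S_j$, then $\gamma_j=\gamma^+$.

**Definition 2.** A null $j\in\mathcal H_0$ is *pivotal* if $F_j<\gamma_j\le S_j<\gamma^+$.

### 3.2. A heuristic calculation

The leave-one-out argument bounds $\mathrm{FDR}/\alpha$ by the expected total weight of the nulls with $F_j<\gamma_j$, each weight being at most $1/N(\gamma_j)$. The nulls that are not pivotal have total weight at most $1+1/\hat m$.

If the filter size is about $m$, it takes about $m$ pivotal nulls to add one more unit of weight. They are pivotal only when their number equals a critical value, and a Poisson count of mean $m$ hits a given value with probability at most about $(2\pi m)^{-1/2}$. In the worst case these nulls pass the filter because of a small null p-value, which discounts their weight by $\kappa/2$. This suggests an excess of $\kappa/\sqrt{8\pi m}$.

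## 4. Theoretical properties

For $j\in\mathcal H_0$, fix a set $I_j$ of $k$ studies whose base nulls are true. Put $A_j=k\max_{i\notin I_j}P_{ij}$, so that $F_j\le A_j$. The discount just mentioned comes from the following refinement of the conditional validity lemma [14, Lemma 4.1].

**Lemma 2.** Let $j\in\mathcal H_0$ and $\gamma\in[0,1]$. Conditionally on $(P_{ij})_{i\notin I_j}$,
$$\mathbb P(S_j<\gamma)\le\theta_j(\gamma)\,\gamma\,\mathbb P(F_j<\gamma),\qquad
\theta_j(\gamma)=\begin{cases}1,&\gamma>A_j,\\ \kappa/(2-\gamma),&\gamma\le A_j.\end{cases}$$

### 4.1. FDR bounds for finite $M$

Write $\log_+y=\max(\log y,0)$.

**Theorem 1.** Under Assumption 1, for every $\alpha\in(0,1)$ and $m\ge1$, AdaFilter BH satisfies
$$\mathrm{FDR}\le\alpha\Big\{1+\frac{10}{(1-\sqrt\alpha)\sqrt m}+2\,\mathbb E\log_+\frac m{\hat m}\Big\}.$$

The number $m$ enters only the bound, so it can be optimized. Taking $m=1$ removes the last term and gives a factor free of $M$, $n$ and $r$. If $\alpha=0.05$ and $\hat m\ge2000$ almost surely, the factor is below $1.3$, whereas $C(10^6)>14$. For small filters and moderate $M$, the harmonic bound can still be numerically smaller.

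The next theorem has the best possible coefficient of $m^{-1/2}$.

**Theorem 2.** There is an absolute constant $C$ such that, under Assumption 1, for every $\alpha\in(0,1/2]$ and $m\ge1$,
$$\mathrm{FDR}\le\alpha\Big\{1+\frac{\kappa}{\sqrt{8\pi m}}+Cm^{-6/11}+3\,\mathbb E\log_+\frac m{\hat m}\Big\}.$$

We have not computed $C$ or optimized the exponent $6/11$.

### 4.2. The worst case

Let $\rho_{n,r}(m)$ be the supremum of $\mathrm{FDR}/\alpha$ over all $M$, all $\alpha\in(0,1/2]$, and all models satisfying Assumption 1 and $\mathbb P(\hat m<m)\le1/m$.

**Theorem 3.** For all $2\le r\le n$, as $m\to\infty$,
$$\rho_{n,r}(m)=1+\frac{n-r}{n-r+1}\cdot\frac1{\sqrt{8\pi m}}+O(m^{-6/11}).$$
The same formula holds if the null base p-values are required to be exactly uniform.

The lower bound lets $\alpha\to0$ for each $m$. We do not claim that the order $m^{-1/2}$ is attained at a fixed level.

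### 4.3. Asymptotic FDR control

**Corollary 1.** Fix $\alpha\in(0,1)$ and let Assumption 1 hold.

- (a) Along any sequence of problems in which $\hat m\to\infty$ in probability, $\limsup\mathrm{FDR}\le\alpha$.
- (b) Suppose every base p-value has a continuous distribution with $\mathbb P(P_{ij}\le t)\ge t$ on $[0,1]$. Then $\mathrm{FDR}\le\alpha+C'M^{-1/(2r)}$, where $C'$ depends only on $n$, $r$ and $\alpha$.

The asymptotic result [14, Theorem 4.4] requires limiting distributions, regularity at the limiting threshold, and a limiting null proportion below one. Corollary 1 needs none of these. On the other hand, that theorem allows weak dependence within studies, which we do not.

### 4.4. An extension and related literature

#### 4.4.1. Regular alternatives

The example behind Theorem 3 puts non-null p-values at carefully chosen points. A common shape condition rules this out and gives a small inflation for every filter size.

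**Proposition 1.** In addition to Assumption 1, suppose the null base p-values are uniform. Suppose also that $\mathbb P(P_{ij}<t)/t$ is nonincreasing on $(0,1]$ for each non-null base p-value, as holds for nonincreasing densities. Then
$$\mathrm{FDR}\le\frac\alpha{1-\alpha}\Big(1+\frac{\kappa\alpha}2\Big)^{r-1}.$$

For $r=2$ and $\alpha=0.05$, this is below $0.054$ for all $M$ and $n$.

#### 4.4.2. Comparison with other work

Other replicability procedures have finite-sample FDR guarantees, including those of Bogomolov and Heller [5] for two studies and the ParFilter of Tran and Leung [13]. Tran [12] improves the familywise error versions of AdaFilter. These results do not bound the FDR of AdaFilter BH.

The closest analysis is that of Barber and Samworth [2]. For BH applied to independent compound p-values, they prove $\mathrm{FDR}\le1.93\alpha$, give an example with $\mathrm{FDR}\ge7\alpha/6$, and obtain smaller bounds under further conditions. Their theorem does not apply directly here, because the random count $N$ makes the AdaFilter adjusted p-values dependent.

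Several of our tools are borrowed. The thresholds $\gamma_j$ and the leave-one-out step (S1) come from [14]. Lemma S2 uses size biasing in the manner of the Stein–Chen method [7]. The covariance identity behind (S7) is a form of Russo's formula [11]. The factor $1/(1-\alpha)$ in Proposition 1 parallels the corrections for heterogeneous step-up tests in [8, 10].

## 5. Conclusion

Under independence, the worst-case relative inflation of AdaFilter BH decreases with the filter size, and its leading term is $\kappa/\sqrt{8\pi m}$. This helps explain why the harmonic correction appears unnecessary in large studies. We leave open the exact order of the excess at a fixed level $\alpha$, and sharp finite-sample bounds under dependence within studies.

# Supplementary information

## S1. Proofs

Sums over $j$ range over $\mathcal H_0$ unless stated otherwise. We write $G_j(\gamma)=\mathbb P(S_j<\gamma)$, $H_j(\gamma)=\mathbb P(F_j<\gamma)$ and $\Lambda=\sum_jG_j=\mathbb EV$.

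### S1.1. Proof of Lemma 1

The condition defining $\gamma_j$ reads $D(\gamma)\le1-\gamma/\alpha$ on $[0,F_j]$, $D(\gamma)\le1$ on $(F_j,S_j]$, and $D(\gamma)\le0$ above $S_j$. Each implies $D(\gamma)\le1$, as does the condition defining $\gamma_0$. This gives (a).

Above $S_j$ the conditions for $\gamma_j$ and $\gamma_0$ coincide, which gives (b). On $(F_j,S_j]$ the condition for $\gamma_j$ is membership in $\Gamma$, which gives (d) and the equality in (c). In case (c), part (b) gives $\gamma_0\le S_j$, so $\gamma_0\le\gamma_j$ by (a). ∎

### S1.2. Proof of Lemma 2

Work conditionally. Let $t=\gamma/k$, $\xi=\#\{i\in I_j:P_{ij}<t\}$ and $d=\#\{i\notin I_j:P_{ij}\ge t\}$. Then $H_j=\mathbb P(\xi\ge d)$ and $G_j=\mathbb P(\xi\ge d+1)$. Also $d\ge1$ exactly when $\gamma\le A_j$.

We may assume $d<k$, since otherwise $G_j=0$. With $\xi_{-i}$ denoting the count without study $i$,
$$(d+1)G_j\le\mathbb E[\xi;\xi\ge d+1]\le t\sum_{i\in I_j}\mathbb P(\xi_{-i}\ge d)=t\{(k-d)H_j+dG_j\}.$$
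For $d=0$ this is $G_j\le\gamma H_j$. For $d\ge1$ it gives $G_j\le(k-1)tH_j/(2-t)\le\kappa\gamma H_j/(2-\gamma)$. ∎

### S1.3. Proof of Theorem 1

The bounds in Theorems 1 and 2 are preserved under averaging. In both proofs we therefore condition on all base p-values except $\{P_{ij}:j\in\mathcal H_0,\ i\in I_j\}$. Then $A_j$ and $\theta_j\le1$ are deterministic, and $G_j,H_j,\Lambda$ refer to the conditional law.

**Part I: reduction to pivotal nulls.** Put
$$w_j=\frac{\gamma_j}{\alpha R_j(\gamma_j)}\le\frac1{N_j(\gamma_j)},\qquad\mathcal J=\{j\in\mathcal H_0:F_j<\gamma_j\}.$$
For any bounded $\omega\ge0$, Lemma 1(b), independence and Lemma 2 give
$$\mathbb E[\omega(\gamma_0)\mathrm{FDP}]=\sum_j\mathbb E\frac{\omega(\gamma_j)G_j(\gamma_j)}{R_j(\gamma_j)}\le\alpha\,\mathbb E\sum_{j\in\mathcal J}\omega(\gamma_j)\theta_j(\gamma_j)w_j.\tag{S1}$$

Let $x_0=\gamma_0/\alpha$, $x^+=\gamma^+/\alpha$ and $L=\log_+(m/\hat m)$. The rejected members of $\mathcal J$ have total weight $\sum w_j=x_0\mathrm{FDP}$. The members with $S_j\ge\gamma^+$ have $\gamma_j=\gamma^+$, so their total weight is at most
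$$\frac{x^+\{N(\gamma^+)-R(\gamma^+)\}}{R(\gamma^+)+1}\le1-x^++\frac{x^+}{R(\gamma^+)+1}\le1-x^++\frac1{\hat m}.$$
Note that $1/\hat m\le1/m+L$.

The remaining members of $\mathcal J$ are the pivotal nulls. Group them into *blocks* according to the distinct values $g_1<\dots<g_s$ of $\gamma_j$, and set $g_{s+1}=\gamma^+$. Let $b_l$ be the size of block $l$ and $v_l=V(g_l)$. By Lemma 1, $g_1\ge\gamma_0$, and the members of block $l$ satisfy $F_j<g_l\le S_j<g_{l+1}$. Hence
$$b_l\le v_{l+1}-v_l,\qquad w_j\le\frac1{N(g_l)}\le\frac1{\hat m\vee(v_l+b_l)},\qquad w_j\le\frac{x^+}{v_l+1}.\tag{S2}$$
The intervals $(v_l,v_l+b_l]$ are thus disjoint subsets of $(V(\gamma_0),V(\gamma^+)]$. Consequently
$$\sum_{j\text{ pivotal}}\Big(w_j-\frac1m\Big)_+\le\int_0^\infty\Big(\frac1{\hat m\vee y}-\frac1m\Big)_+dy=L.$$

For a function $\Psi$, write $\Delta\Psi=\Psi(V(\gamma^+))-\Psi(V(\gamma_0))$. Define
$$\Omega=\sum_{j\text{ pivotal}}\theta_j(\gamma_j)\min(w_j,1/m),\qquad\Psi_m(y)=\int_0^y\frac{dz}{m\vee z}.$$
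The preceding bounds, and the same comparison with an integral, give
$$\sum_{j\in\mathcal J}\theta_j(\gamma_j)w_j\le1+\frac1m+2L-(x^+-x_0\mathrm{FDP})+\Omega,\qquad\Omega\le\Delta\Psi_m.\tag{S3}$$
Here $x^+-x_0\mathrm{FDP}\ge0$.

**Part II: two lemmas.** Let $f$ be bounded, absolutely continuous and nonincreasing on $[0,\infty)$, with $f(\infty)=0$. Put $I(f)=\int_0^\infty f(y)y^{-1/2}dy$.

**Lemma S1.** Let $T_j\in[0,\infty]$ be independent, $U(\gamma)=\#\{j:T_j<\gamma\}$ and $u=\mathbb EU$. For either choice of sign,
$$\Big\|\sup_{\gamma\le\alpha}f(u(\gamma))\big(\pm\{U(\gamma)-u(\gamma)\}\big)_+\Big\|_2\le I(f).$$

*Proof.* Let $t_y$ be the largest $\gamma\le\alpha$ with $u(\gamma)\le y$, and let $Z_y=\sup_{0\le\gamma\le t_y}\pm(U-u)\ge0$. By symmetrization, $\|Z_y\|_2$ is at most twice the $L^2$ norm of the maximum of a simple random walk run for $U(t_y)$ steps. By reflection, that maximum has conditional second moment at most $U(t_y)$. So $\|Z_y\|_2\le2\sqrt y$.

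The supremum in the statement is at most $\int Z_y|f'(y)|dy$. Minkowski's inequality bounds its norm by $\int2\sqrt y\,|f'(y)|dy=I(f)$. ∎

**Lemma S2.** Suppose also that $\Psi(y)=yf(y)$ is nondecreasing. There is a random variable $Z\ge0$ with
$$\|Z\|_2\le f(0)+\frac{I(f)}{1-\sqrt\alpha}$$
such that $\mathbb E[\omega(\gamma^+)\Delta\Psi]\le\mathbb E[\omega(\gamma^+)Z]$ for every bounded nondecreasing $\omega\ge0$.

*Proof.* We first construct, independently for each null $j$, a variable $T_j$ with
$$F_j\wedge\alpha\le T_j\le S_j\wedge\alpha,\qquad\mathbb P(T_j<\gamma)=G_j(\gamma)/\alpha\quad(\gamma\le\alpha).$$
Since $G_j/\alpha\le H_j$ on $[0,\alpha]$, the second condition defines a law $\mu$ on $[0,\alpha]$ that stochastically dominates $F_j\wedge\alpha$.

Artstein's theorem [1] says that a random nonempty closed set $\mathcal X\subseteq[0,\alpha]$ contains a random point of law $\mu$, on an extended probability space, if and only if $\mathbb P(\mathcal X\subseteq O)\le\mu(O)$ for all relatively open $O$. Take $\mathcal X=[F_j\wedge\alpha,S_j\wedge\alpha]$. Let $O'$ be the component of $O$ containing $\alpha$, which may be empty. Then
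$$\mathbb P(\mathcal X\subseteq O)\le\mathbb P(F_j\wedge\alpha\in O')+\mathbb P(S_j\in O\setminus O')\le\mu(O')+\alpha\mu(O\setminus O')\le\mu(O).$$
So $T_j$ exists, and $G_j(\gamma)=\frac\alpha{1-\alpha}\mathbb P(T_j<\gamma\le S_j)$ for $\gamma\le\alpha$.

Let $U(\gamma)=\#\{j:T_j<\gamma\}$. By Lemma 1(b), independence, and then Lemma 1(d),
$$\begin{aligned}
\mathbb E[\omega(\gamma_0)\Psi(V(\gamma_0))]&=\sum_j\mathbb E[G_j(\gamma_j)\omega(\gamma_j)f(V_j(\gamma_j))]\\
&=\frac\alpha{1-\alpha}\sum_j\mathbb E[1_{T_j<\gamma_j\le S_j}\,\omega(\gamma_j)f(V_j(\gamma_j))]\\
&\ge\frac\alpha{1-\alpha}\mathbb E[\omega\,(U-V)f(V+1)].
\end{aligned}$$
In the last line and below, $\omega,U,V,\Lambda$ are evaluated at $\gamma^+$. Since $\omega(\gamma_0)\le\omega(\gamma^+)$ and $\Psi(V)\le(V+1)f(V+1)$, the required inequality holds with
$$Z=f(0)+\frac{f(V)(V-\alpha U)_+}{1-\alpha}.$$

The map $y\mapsto f(y)(y-\alpha U)_+=\Psi(y)(1-\alpha U/y)_+$ is nondecreasing. Replacing $V$ by $V\vee\Lambda$ therefore gives
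$$f(V)(V-\alpha U)_+\le f(\Lambda)(V-\Lambda)_++f(\Lambda)(\Lambda-\alpha U)_+.$$
Apply Lemma S1 to $V$ with $f$, and to $U$ with $y\mapsto\alpha f(\alpha y)$. The two terms have norms at most $I(f)$ and $\sqrt\alpha\,I(f)$, which proves the bound on $\|Z\|_2$. ∎

**Part III: conclusion.** For $f(y)=\Psi_m(y)/y$ we have $f(0)=1/m$ and $I(f)=8/\sqrt m$. Taking $\omega=1$ in (S1) and Lemma S2, and using (S3),
$$\frac{\mathrm{FDR}}\alpha\le1+\frac2m+\frac8{(1-\sqrt\alpha)\sqrt m}+2\,\mathbb EL.$$
This implies the theorem. ∎

### S1.4. Proof of Theorem 2

We keep the conditioning and notation of Section S1.3. The letter $C$ denotes absolute constants. Put
$$\epsilon=m^{-1/11},\qquad\delta=\epsilon^2,\qquad\beta=\alpha\delta,\qquad\eta=m^{-6/11}=\sqrt{\frac\epsilon m}=\frac1{\delta^2\epsilon m}.$$
We may assume $\epsilon\le1/4$, because Theorem 1 covers bounded $m$.

**Part I: large thresholds.** Use (S1) and (S3) with $\omega(\gamma)=\gamma/\alpha$. Since $\gamma_j\le\gamma^+$ and $\alpha\le1/2$,
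$$\mathbb E[x_0\mathrm{FDP}]\le\tfrac12\mathbb E[x^+(1+1/m+2L+\Omega)].$$
Insert this in (S3), and use $1_{\gamma^+>\beta}\le x^+/\delta$:
$$\frac{\mathrm{FDR}}\alpha\le1+\frac2m+3\,\mathbb EL+\mathbb E[\Omega;\gamma^+\le\beta]+\frac2\delta\mathbb E[x^+\Omega]-\frac12\mathbb Ex^+.$$
Lemma S2 for $\Psi_m$ gives
$$\frac2\delta\mathbb E[x^+\Omega]\le\frac2\delta\mathbb E[x^+Z]\le\frac12\mathbb E(x^+)^2+\frac2{\delta^2}\mathbb EZ^2\le\frac12\mathbb Ex^++C\eta.$$
It therefore suffices to prove $\mathbb E[\Omega;\gamma^+\le\beta]\le\kappa/\sqrt{8\pi m}+C\eta$.

**Part II: reduction to one block.** Suppose $\gamma^+\le\beta$. Two kinds of blocks contribute little to $\Omega$, by (S2).

- Blocks with $v_{l+1}\le2\epsilon m$ contribute at most $\Delta\Psi$, where $\Psi(y)=\min(y,2\epsilon m)/m$. Here $I(f)=4\sqrt{2\epsilon/m}$.
- Blocks with $v_l\ge\epsilon m/2$ have $w_j\le2\epsilon/m$, so they contribute at most $\Delta\Psi_{m/(2\epsilon)}$.

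By Lemma S2, both bounds have expectation at most $C\eta$.

At most one block remains, and it has $v_l<\epsilon m/2$ and $v_{l+1}>2\epsilon m$. Call it the *long block*. Let $W\le1$ be its contribution to $\Omega$, with $W=0$ if there is no such block or if $\gamma^+>\beta$. It remains to bound $\mathbb EW$.

Let $U_A(\gamma)=\#\{j\in\mathcal H_0:A_j<\gamma,\ S_j<\beta\}$. Its mean is at most $\delta\,\#\{j\in\mathcal H_0:A_j<\gamma\}\le\delta N(\gamma)$. Apply Lemma S1 with $f(y)=1/(y\vee m)$, followed by Markov's inequality. Outside an event of probability $C\eta$,
$$|V-\Lambda|\le\delta(\Lambda\vee m)\quad\text{and}\quad U_A\le2\delta(N\vee m)\qquad\text{on }[0,\alpha].\tag{S4}$$

Let $a=\max\{\gamma\le\beta:\Lambda(\gamma)\le\epsilon m\}$. Under (S4), a long block satisfies $g_l\le a<g_{l+1}\le\beta$. So we may assume $a<\beta$.

A bar will denote the right-continuous version of a function. Then $Q:=\bar\Lambda(a)\ge\epsilon m$. Define
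$$X(\gamma)=\bar R(\gamma)-\gamma\bar N(\gamma)/\alpha=-D(\gamma+),\qquad h(\gamma)=\min\{\bar\Lambda(\gamma)/m,1\}.$$
The process $X$ is right-continuous and is nonincreasing between its finitely many jumps. On $[a,\beta]$ it thus has a maximum $X^*$ and a smallest maximizer $\tau$.

Suppose (S4) holds and there is a long block. We make three observations.

- Since $\gamma_0\le a$, we have $D>0$ on $(a,\alpha]$. So $X^*\le0$.
- Since $D(\gamma^+)\le1$ and $N(\gamma^+)\ge1$, we have $X>-1$ just to the left of $\gamma^+$. So $X^*>-1$.
- Points just to the right of $\tau$ therefore belong to $\Gamma$ and exceed $g_l$. By Lemma 1(c), every member of the block has $S_j\le\tau$.

Thus $b_l\le\min\{\bar V(\tau),N(g_l)\}$. At most $U_A(g_l)$ members have $A_j<g_l$, and the others have $\theta_j(g_l)\le\kappa/(2-\delta)$. Using (S4),
$$W\le\frac{\kappa b_l/(2-\delta)+U_A(g_l)}{N(g_l)\vee m}\le\frac\kappa2h(\tau)+4\delta.$$
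Writing $p=\mathbb P(|X^*|\le2)$, we conclude that
$$\mathbb EW\le\frac\kappa2\,\mathbb E[h(\tau);-1<X^*\le0]+4\delta p+C\eta.\tag{S5}$$

**Part III: shifting the maximum.** Let $X_j$ be the process $X$ with $(F_j,S_j)$ replaced by $(0,\infty)$. Define $X_j^*$ and $\tau_j$ accordingly; they are independent of feature $j$. We have
$$X(\gamma)-X_j(\gamma)=1_{S_j\le\gamma}+(\gamma/\alpha)1_{F_j>\gamma}\ge0.$$
Hence $(X_j^*,\tau_j)=(X^*-1,\tau)$ if $S_j\le a$, and $(X_j^*,\tau_j)=(X^*,\tau)$ if $F_j\le\tau<S_j$.

Let $q_j=\bar G_j(a)$, and omit the indices with $q_j=0$. For any $\varphi$ with values in $[0,1]$,
$$\begin{aligned}
\mathbb E[\bar V(a)\varphi(X^*-1,\tau)]&=\sum_jq_j\,\mathbb E\varphi(X_j^*,\tau_j)=\sum_jq_j\,\mathbb E\Big[\varphi(X_j^*,\tau_j)\frac{1_{F_j\le\tau_j}}{\bar H_j(\tau_j)}\Big]\\
&\ge\mathbb E\Big[\varphi(X^*,\tau)\sum_j\frac{q_j1_{F_j\le\tau<S_j}}{\bar H_j(\tau)}\Big].
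\end{aligned}$$
The last sum is nonnegative. Since $\bar G_j\le\delta\bar H_j$ on $[a,\beta]$, it is also at least $M_F(\tau)-\delta M_S(\tau)$, where
$$M_F(\gamma)=\sum_j\frac{q_j1_{F_j\le\gamma}}{\bar H_j(\gamma)},\qquad M_S(\gamma)=\sum_j\frac{q_j1_{S_j\le\gamma}}{\bar G_j(\gamma)}.$$
Each of these is a reverse martingale on $[a,\beta]$ in its own filtration, with mean $Q$ and variance at most $Q$. By Doob's inequality, both stay within $\delta Q$ of $Q$ except with probability $2/(\delta^2Q)\le2\eta$. When they do, the sum is at least $(1-3\delta)Q$.

We also have $\mathbb E(\bar V(a)-(1+\delta)Q)_+\le1/\delta\le\eta Q$. Dividing by $Q$ gives
$$\mathbb E\varphi(X^*,\tau)\le(1+C\delta)\,\mathbb E\varphi(X^*-1,\tau)+C\eta.$$
Apply this to $\varphi(y,\tau)=h(\tau)|y|1_{-1<y\le0}$, and add $\mathbb E[h(\tau)(1-|X^*|);-1<X^*\le0]$ to both sides. The result is
$$\mathbb E[h(\tau);-1<X^*\le0]\le(1+C\delta)\,\mathbb E[h(\tau)(1-|X^*|)_+]+C\eta.\tag{S6}$$

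**Part IV: a covariance bound.** Let $B_j=\{S_j>\beta\}$, so that $\mathbb P(B_j)\ge1-\delta$. Let $E_j\subseteq B_j^c$ be an event determined by feature $j$ and independent auxiliary randomness. Put
$$o_j=\frac{\mathbb P(E_j)}{\mathbb P(B_j)},\quad\lambda=\sum_j\mathbb P(E_j),\quad\Xi=\sum_j(1_{E_j}-o_j1_{B_j}),\quad Y=\sum_j\mathbb P(E_j)1_{B_j^c}.$$
The summands of $\Xi$ are independent, centered and bounded by one, and $\operatorname{Var}\Xi\le\lambda/(1-\delta)$. Also $\mathbb EY\le\delta\lambda$ and $\operatorname{Var}Y\le\lambda$.

For $j$ with $\mathbb P(E_j)>0$, replace feature $j$ by an independent draw from its law given $E_j$. Let $S_j'$ be the new selection p-value and $X^{*j}$ the new maximum. On $B_j$, evaluating the new process at $\tau$ gives
$$X^{*j}\ge X^*+1_{S_j'\le\tau}-\delta.$$
For nondecreasing $\chi:\mathbb R\to[0,1]$, independence gives $\mathbb E[1_{E_j}\chi(X^*)]=o_j\mathbb E[1_{B_j}\chi(X^{*j})]$. Therefore
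$$\mathbb E\,\Xi_+\ge\mathbb E[\Xi\chi(X^*)]\ge\mathbb E\sum_jo_j1_{B_j}\big\{\chi(X^*+1_{S_j'\le\tau}-\delta)-\chi(X^*)\big\}.\tag{S7}$$
We use this inequality twice.

First take $E_j=\{S_j\le a\}$, so that $\lambda=Q$, and $\chi=1_{(y,\infty)}$. The expression in braces is at least $1_{y-1/2<X^*\le y}$. Moreover $\sum_jo_j1_{B_j}\ge Q-Y\ge Q/2$, except with probability $C/Q$. Hence $\mathbb P(y-1/2<X^*\le y)\le C/\sqrt Q$ for every $y$, and
$$\delta p\le C\delta/\sqrt{\epsilon m}\le C\eta.\tag{S8}$$

Next take $E_j=\{S_j\le a'\}$. Choose $a'\le\beta$, randomizing the inclusion of $\{S_j=a'\}$ if necessary, so that
$$\sum_j\mathbb P(E_j,\,S_j\le\gamma)=mh(\gamma)\qquad\text{for all }\gamma\le\beta.$$
Then $\lambda\le m$. Take $\chi(y)=\min(y_+,1)$. The expression in braces in (S7) is now at least
$$1_{S_j'\le\tau}(1-|X^*|)_+-\delta1_{|X^*|\le2}.$$
Integrating over $S_j'$, and using $\sum_jo_j\le2m$, we get
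$$\mathbb E\,\Xi_+\ge\mathbb E[(mh(\tau)-Y)(1-|X^*|)_+]-2\delta mp.$$
Since $\mathbb E(Y-2\delta m)_+\le1/\delta$, it follows that
$$m\,\mathbb E[h(\tau)(1-|X^*|)_+]\le\mathbb E\,\Xi_++4\delta mp+1/\delta.$$

The mean central limit theorem [9] states that a sum of independent centered variables $\zeta_j$, with total variance $\sigma^2>0$, is within Wasserstein-1 distance $\sum_j\mathbb E|\zeta_j|^3/\sigma^2$ of $\mathcal N(0,\sigma^2)$. Hence $\mathbb E\,\Xi_+\le\sqrt{m/(2\pi(1-\delta))}+1$. With (S8), this gives
$$\mathbb E[h(\tau)(1-|X^*|)_+]\le(2\pi m)^{-1/2}+C\eta.$$
Together with (S5), (S6) and (S8), it yields $\mathbb EW\le\kappa/\sqrt{8\pi m}+C\eta$, as required. ∎

### S1.5. Proof of Theorem 3

If $\mathbb P(\hat m<m)\le1/m$, then $\mathbb EL\le(\log m)/m$. The upper bound thus follows from Theorem 2.

For the lower bound, fix $\ell=\lceil m+m^{2/3}\rceil$ and let $\alpha\to0$. Put
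$$c=\frac\alpha\ell,\qquad z=\Big\lceil\frac{\ell^2}{(\ell-1)\alpha}\Big\rceil,\qquad M'=\ell(z+\ell+1),$$
$$z_1=\ell,\qquad z_2=z-\ell,\qquad n_1=\ell^2-\ell+1,\qquad n_2=M'-z-n_1.$$
Then $n_2c\to\ell$. For $c(1-1/M')<c_1<c_2<c$, use the following features.

- For $i=1,2$, group $i$ consists of $n_i$ PC nulls. Each has $k$ independent uniform null p-values, $r-2$ p-values equal to $0$, and one equal to $c_i/k$.
- For $i=1,2$, there are $z_i$ PC non-nulls with all p-values equal to $c_i/k$.
- There are $\ell M'$ PC non-nulls with $r-1$ p-values equal to $c/k$ and the rest equal to $1$.

All the constant p-values belong to false base nulls, so Assumption 1 holds.

Call $\gamma$ *feasible* if it satisfies the condition in Definition 1. The last set of features makes every $\gamma\in(c,\alpha]$ infeasible. For $\gamma\in[c_1,c]$, the counts are integers and $N\le M'$, so feasibility is equivalent to $N\le\ell(R\vee1)$.

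Take $c_1$ so close to $c$ that, except with probability $\alpha^2$, no uniform p-value lies in $[c_1/k,c/k]$. We work outside that exceptional event. Let $J$ and $K$ count the features in groups 1 and 2, respectively, with at least one uniform p-value below $c/k$. Let $K'$ count the features in group 2 with at least two. The counts are as follows.

| $\gamma$ | $N(\gamma)$ | $R(\gamma)$ | feasible exactly when |
|---|---|---|---|
| $(c_2,c]$ | $M'$ | $z+J+K$ | $J+K\ge\ell+1$ |
| $(c_1,c_2]$ | $\ell^2+1+K$ | $\ell+J+K'$ | $K+1\le\ell(J+K')$ |
| $c_1$, if $J=0$ | $K$ | $K'$ | $K\le\ell(K'\vee1)$ |

As $\alpha\to0$, $K$ converges in law to $\Pi\sim\mathrm{Poisson}(\ell)$. Also $\mathbb P(J=K'=0)\to1$ and $\mathbb P(J=1)\sim n_1c$, and $J$ is independent of $(K,K')$. Three disjoint events contribute to $\liminf\mathrm{FDR}/\alpha$.

1. If $K\ge\ell+1$, then $\gamma_0=c$ and $\mathrm{FDP}\ge K/(z+K)$. By Fatou's lemma, the contribution is at least
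$$\frac{\ell-1}{\ell^2}\,\mathbb E[\Pi;\Pi\ge\ell+1]=(1-1/\ell)\,\mathbb P(\Pi\ge\ell).$$
2. If $J=1$, $K'=0$ and $K<\ell$, then $\gamma_0=c_2$ and $\mathrm{FDP}=1/(\ell+1)$. The contribution is
$$\frac{n_1}{\ell(\ell+1)}\,\mathbb P(\Pi<\ell)\ge(1-2/\ell)\,\mathbb P(\Pi<\ell).$$
3. If $J=0$, $K'=1$ and $K=\ell$, then $\gamma_0=c_1$ and $\mathrm{FDP}=1$. A feature counted by $K$ is also counted by $K'$ with conditional probability $\kappa c/2+o(c)$. The contribution is $(\kappa/2)\,\mathbb P(\Pi=\ell)$.

By Stirling's formula,
$$\liminf_{\alpha\to0}\frac{\mathrm{FDR}}\alpha\ge1-\frac2\ell+\frac\kappa2\,\mathbb P(\Pi=\ell)=1+\frac\kappa{\sqrt{8\pi m}}+O(m^{-5/6}).$$

It remains to check the filter size. When $J=0$, the table shows that $\gamma_0\ge c_1$, so $\hat m\ge K$. For large $m$,
$$\mathbb P(\Pi<m)\le e^{-(\ell-m)^2/(2\ell)}<1/m.$$
Hence $\mathbb P(\hat m<m)\le1/m$ for all sufficiently small $\alpha$. ∎

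### S1.6. Proof of Corollary 1

For (a), use $\mathbb EL\le\mathbb P(\hat m<m)\log m$ in Theorem 1. Take the limit with $m$ fixed, and then let $m\to\infty$.

For (b), let $m=\lfloor\{M(\alpha/k)^{r-1}/2\}^{1/r}\rfloor$. By enlarging $C'$ we may assume $m\ge1$. Since $\mathbb P(F_j<\gamma)\ge(\gamma/k)^{r-1}$ for every feature, we have $\mathbb EN(\alpha/m)\ge2m$. Chernoff's bound gives $N(\alpha/m)\ge m$ with probability at least $1-e^{-m/4}$.

The $F_j$ are almost surely distinct, so on that event some $\gamma\le\alpha/m$ has $N(\gamma)=m$. This $\gamma$ satisfies the condition in Definition 1, and so $\hat m\ge m$. Theorem 1 completes the proof. ∎

### S1.7. Proof of Proposition 1

Here we do not condition on any p-values. Fix $j\in\mathcal H_0$ and $0<\gamma\le\alpha$. Put $t=\gamma/k$, $t'=\alpha/k$ and $\Phi_i(t)=\mathbb P(P_{ij}<t)$. For $u\subseteq I_j^c$, define
$$\pi(u)=\binom k{|u|}t^{|u|}\prod_{i\in u}\{1-\Phi_i(t')\}\prod_{i\in I_j^c\setminus u}\Phi_i(t).$$
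The event $\{F_j<\gamma,\ S_j\ge\alpha\}$ says that exactly $r-1$ p-values are below $t$ and the rest are at least $t'$. Its probability is at least
$$(1-t')^k\sum_u\pi(u)\ge(1-\alpha)\sum_u\pi(u).$$

To bound $G_j(\gamma)$, let $u$ index the p-values outside $I_j$ that are at least $t'$. Suppose $l$ further ones outside $I_j$ lie in $[t,t')$. Each of these $l$ events has probability at most $(\alpha/\gamma)\Phi_i(t)$, by the shape condition. For $S_j<\gamma$, at least $|u|+l+1$ of the p-values in $I_j$ must be below $t$. This has probability at most
$$\binom k{|u|+l+1}t^{|u|+l+1}\le\binom k{|u|}t^{|u|}\,\gamma\,(\kappa\gamma/2)^l.$$
Summing over the choices gives $G_j(\gamma)\le\gamma(1+\kappa\alpha/2)^{r-1}\sum_u\pi(u)$. Thus
$$G_j(\gamma)\le c^*\gamma\,\mathbb P(F_j<\gamma,\ S_j\ge\alpha),\qquad c^*=\frac{(1+\kappa\alpha/2)^{r-1}}{1-\alpha}.$$

The equality in (S1) now yields
$$\mathrm{FDR}\le c^*\alpha\,\mathbb E\sum_{j\in\mathcal J,\ S_j\ge\alpha}w_j.$$
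By Lemma 1, every $j$ in this sum has $F_j<\gamma_j=\gamma^+$ and $w_j\le1/N(\gamma^+)$. The sum is therefore at most one. ∎
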